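# SUPERPOLYNOMIAL QUERY LOWER BOUNDS FOR OPTIMAL SWITCHING WITH A FIXED NUMBER OF MODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller observes a Markov chain that it cannot influence and, using two actions, steers a device with $m$ modes. Everything is known except the terminal gain, which takes the values 0 and 1, may depend arbitrarily on the path, and is available as a black box. We prove that finding the value to within $1/n$, with horizon at most $n$, requires in the worst case at least $n^{(1-o(1))\ln n/\ln\ln n}$ evaluations of the gain for $m=4$, and at least $n^{(1/3-o(1))\log_2\log_2 n}$ for $m=3$. The first bound also holds for classical optimal switching with 44 modes and constant symmetric switching costs. These problems therefore admit no general simulation method that is polynomial in both the horizon and the inverse accuracy. Matching upper bounds are not proved.

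**1.** Let $x_0,x_1,\dots,x_T$ be a Markov chain, and let a device be at each moment in one of $m$ modes. At time $t$, knowing $x_0,\dots,x_t$, we choose an action $u_t\in\{0,1\}$. The device passes from the mode $i_t$ to the mode $i_{t+1}=F(x_{t+1},i_t,u_t)$, and we pay $c(x_{t+1},i_t,u_t)\ge0$. At time $T$ we receive a gain $g(x_T,i_T)\in[0,1]$. The actions have no effect on the chain. We assume that action 0 is free and that the total cost never exceeds 1. If time is included in the state, the largest expected net gain $s(x,i)\in[0,1]$ is determined by

$$s(x,i)=\max_u \mathbf M_x\{s(x',F(x',i,u))-c(x',i,u)\},\qquad s=g\ \text{ at time }T.\tag{1}$$

Here $x'$ is the state following $x$, and $\mathbf M$ denotes expectation.

Optimal stopping is the simplest problem of this kind: there are two modes, and only one change of mode is allowed. Dynkin $^{(1)}$ showed that its value is the least excessive majorant of the gain, and proposed to compute it by successive approximations or by linear programming. Both methods extend to (1), and both run through the whole phase space.

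When the phase space is very large one turns to simulation. Since the chain is not controlled, one simulated trajectory serves for all sequences of actions at once. One may therefore hope that, for fixed $m$, the value can be found to within $\varepsilon$ from a number of trajectories polynomial in $T$ and $1/\varepsilon$, whatever the phase space. We shall show that this fails already for $m=3$.

**2.** Only the following chain is needed. Its states are the words of length at most $T$ in an alphabet of $S$ letters. It starts from the empty word $\varnothing$, and at each step an independent uniformly distributed letter is appended. A **system** consists of $S$, $T$, an initial mode $i_0$, and functions $F,c$ that depend on a word only through its length and its last letter.

An algorithm knows the system but not the gain. It may ask for $g(x,\cdot)$ at any words $x$ of length $T$, chosen adaptively and at random. All other computation is free. The algorithm has **accuracy** $\varepsilon$ if, for every $g$ with values in $\{0,1\}$, its output is within $\varepsilon$ of $s(\varnothing,i_0)$ with probability at least $2/3$. Its **cost** is the maximum over such $g$ of the expected number of queries.

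Let $N_m(T,\varepsilon)$ be the supremum, over systems with $m$ modes and horizon at most $T$, of the least cost of accuracy $\varepsilon$. A simulation method sees the gain only on the trajectories that it generates. Hence lower bounds for $N_m$ apply to every such method, including those that restart trajectories from intermediate states.

**3.** Our principal result is the following.

**Theorem 1.** *For all integers $\ell\ge7$ and $k\ge1$,*

$$N_4\Big(k(4\ell\,2^\ell+1),\ \tfrac14(768\ell)^{-k}\Big)\ \ge\ \tfrac14\Big(\frac{2^\ell}{65}\Big)^k.\tag{2}$$

*Consequently:*

a) *$N_4(n,1/n)\ge n^{(1-o(1))\ln n/\ln\ln n}$ as $n\to\infty$.*

b) *If $r\ge0$ is an integer and $N_4(T,\varepsilon)\le T^r\Phi(\varepsilon)$ for all $T$ and $\varepsilon$, then $\Phi(\varepsilon)\ge\exp(c_r\varepsilon^{-1/(r+1)})$ for all small $\varepsilon$, where $c_r>0$.*

Thus a fixed power of the horizon can be had only at a price exponential in a power of $1/\varepsilon$. For three modes we obtain a smaller bound, which still exceeds every polynomial.

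**Theorem 2.** *For all integers $\ell,k\ge1$,*

$$N_3\Big(k(2\cdot4^\ell+2),\ \tfrac14\,8^{-k}\Big)\ge\tfrac14(\ell/2)^k,$$

*even for systems with $c=0$. Consequently $N_3(n,1/n)\ge n^{(1/3-o(1))\log_2\log_2n}$.*

These bounds apply to strategies as well as to values. Suppose that an online procedure earns on average at least $s(\varnothing,i_0)-\varepsilon/2$ for every $g$, with at most $q$ expected queries per run. By Chebyshev's inequality, the mean net gain of $\lceil12\varepsilon^{-2}\rceil$ simulated runs has accuracy $\varepsilon$. Its cost is at most $\lceil12\varepsilon^{-2}\rceil(q+1)$.

**4.** The hard gains will be drawn at random. A **stage** of length $H$ is a system of horizon $H$ together with a rule that attaches to each word $x$ a hidden state $\eta_x$ from a finite set. We require:

a) The state $\eta_\varnothing$ is a given sign $b=\pm1$.

b) Given the states of the words of length at most $t$, the states of the words of length $t+1$ are independent. For a word $x$ of length $t$ and a letter $y$, the law of $\eta_{xy}$ depends only on $t$, $y$ and $\eta_x$.

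c) The states of the words of length $H$ are again signs. We call them the **final signs**.

Stages are concatenated by using each final sign of one stage as the initial sign of an independent copy of the next. The result is again a stage. For a stage of length $T$ we put $g(x,i)=G(\eta_x,i)$, where $G$ is a fixed function with values in $\{0,1\}$.

Define the **ideal value** by $V_T=G$ and

$$V_t(\eta,i)=\max_u\frac1S\sum_y\Big[\mathbf M\{V_{t+1}(\eta_{xy},F(xy,i,u))\mid\eta_x=\eta\}-c(xy,i,u)\Big],$$

where $x$ is any word of length $t$. It lies in $[0,1]$. It is the value for a controller who sees the hidden states as they are drawn.

**Lemma 1.** *If $m\le4$, then $\mathbf M|s(\varnothing,i_0)-V_0(b,i_0)|\le2T/\sqrt S$.*

**Proof.** For $x$ of length $t$ put $\Delta(x)=\max_i|s(x,i)-V_t(\eta_x,i)|$. This vanishes for $t=T$. By (1),

$$\Delta(x)\le\frac1S\sum_y\Delta(xy)+\max_{i,u}|\xi_{iu}|,$$

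where $\xi_{iu}$ is the deviation of $S^{-1}\sum_yV_{t+1}(\eta_{xy},F(xy,i,u))$ from its conditional mean given $\eta_x$. By b), $\mathbf M\xi_{iu}^2\le1/(4S)$. There are at most eight pairs $(i,u)$, so $\mathbf M\max|\xi_{iu}|\le\sqrt{2/S}$. It remains to iterate over $t$. ∎

**5.** We next measure how well the final signs hide $b$. A **questioner** is any randomized procedure that asks for final signs one after another. We may assume that it never repeats a query.

A **responder** is a procedure, with its own independent randomness, that answers these queries. It starts without knowing $b$ but may **read** $b$ at any moment. It must be exact: for either value of $b$ and every questioner, the queries and answers must have the same joint law as if all final signs had been drawn beforehand.

A stage is **$\lambda$-concealing** if it has a responder such that, for either value of $b$ and every questioner,

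$$\mathbf P\{b\text{ is read}\}\le\lambda\,\mathbf Mq,$$

where $q$ is the number of queries.

**Lemma 2.** *The concatenation of a $\lambda_1$-concealing stage and a $\lambda_2$-concealing stage is $\lambda_1\lambda_2$-concealing.*

**Proof.** Attach an independent copy of the second responder to each final word $x$ of the first stage. When this copy needs to read its sign, it puts the query $x$ to the first responder.

The original questioner and the copies together form a questioner for the first responder. Their joint behaviour therefore has the same law as if the signs $\eta_x$ had been drawn beforehand. Pass to that experiment and condition on these signs.

For the copy at $x$, everything else is now a questioner. Replacing the copies one at a time by truthful answers proves exactness. Moreover, the copy at $x$ reads its sign with probability at most $\lambda_2\mathbf Mq_x$, where $q_x$ is the number of queries that it receives. Thus the first responder receives on average at most $\lambda_2\mathbf Mq$ queries. ∎

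**Lemma 3.** *Let a stage of length $T$ with $m\le4$ be $\lambda$-concealing. Suppose that $V_0(1,i_0)-V_0(-1,i_0)\ge4\varepsilon$ and $S\ge(48T/\varepsilon)^2$. Then every algorithm of accuracy $\varepsilon$ for its system has cost at least $1/(4\lambda)$.*

**Proof.** By Lemma 1, $|s(\varnothing,i_0)-V_0(b,i_0)|<\varepsilon$ with probability at least $23/24$. Compare the output of the algorithm with the midpoint of the two ideal values. For either $b$, this identifies $b$ with probability at least $2/3-1/24=5/8$.

Now run the algorithm against the responder for $b=1$ and for $b=-1$, with the same random choices. The two runs coincide unless $b$ is read. Hence $5/8+5/8\le1+\mathbf P\{b\text{ is read}\}$, and $\lambda\mathbf Mq\ge1/4$. ∎

So we need a stage that reduces the difference of the ideal values only slightly, but conceals its initial sign very well.

**6.** In the stage used for Theorem 1, a hidden sign is reversed at rare random moments. At exactly these moments a certain lottery becomes favourable. Entering the lottery also reverses a sign stored in the mode. The optimal controller therefore keeps the two signs aligned, and the value retains information about $b$. A questioner has to locate the reversals, and each additional query tests only one more moment on a given path.

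Put

$$L=2^\ell,\qquad R=2\ell,\qquad p=\frac4L,\qquad\theta=\frac1{12\ell},\qquad\gamma=\frac\theta{16},$$

and let $S$ be divisible by $24\ell$. The modes are $A_j$ and $B_j$, $j=\pm1$. Stages are built from the last to the first. Suppose that the part following the present stage has, for initial sign $b'$ and initial mode $B_j$, the ideal value

$$C+a\,j\,b',\qquad a>0.\tag{3}$$

Put $h=a/2$. The stage consists of $RL$ **rounds** of two steps each, and one closing step.

*Transitions in a round.* The first step leaves the mode unchanged. The word that it reaches is called a **decision word**. The letter of the second step has a class $\omega=0,1,-1$, and these classes occupy the fractions $1-\theta,\ \theta/2,\ \theta/2$ of the alphabet. Action 1, taken at a decision word in mode $B_j$, has the following effect:

- if $\omega=0$, the mode becomes $B_{-j}$ at no cost;
- if $\omega\ne0$, the mode becomes $A_\omega$ at cost $h/4$.

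In all other cases the mode is unchanged and nothing is paid.

*Hidden variables.* Each decision word $v$ is **marked** with probability $p$. It has a sign $z_v$, which is fair if $v$ is marked and equals 1 otherwise. An edge $v\to vy$ is **active** if $v$ is marked, $y$ has class $\omega\ne0$, and a fair coin attached to the edge shows heads. All these random choices are independent.

Along each path we carry a pair $(\sigma,\alpha)$, initially $(b,0)$. At a decision word $v$, the sign $\sigma$ is multiplied by $z_v$. At the first active edge the pair becomes $(0,-z_v\omega)$, and it does not change afterwards. The hidden state consists of this pair and, at a decision word, its mark and sign.

*Closing step.* The letter determines a pair $(\kappa,j')$, uniform on $\{A,B\}\times\{\pm1\}$. The mode $\kappa_j$ becomes $B_j$, and the other two modes become $B_{j'}$. The final sign is drawn with mean $\alpha$ if $\kappa=A$, and with mean $\gamma\sigma$ if $\kappa=B$.

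**Lemma 4.** *At the beginning of this stage the ideal value in mode $B_j$ is $C'+a'jb$, where $C'$ and $a'$ do not depend on $j$ or $b$, and $a/(768\ell)\le a'\le a/2$.*

**Proof.** Subtract $C$ from all values. By (3), just before the closing step $A_j$ is worth $j\alpha h$ and $B_j$ is worth $j\sigma\gamma h$. Since $\omega$ is symmetric, $\alpha$ is a martingale. Thus $A_j$ is worth $j\alpha h$ throughout the rounds. If $\alpha\ne0$, then $B_j$ is worth 0, because action 1 yields $-\theta h/4$.

We show by induction that if $\alpha=0$ and $n$ rounds remain, then $B_j$ is worth $w_n+j\sigma d_n$, where

$$0\le w_n\le h/6,\qquad0<d_n\le\gamma h.$$

We have $w_0=0$ and $d_0=\gamma h$. Consider a round followed by $n$ others. Write $w=w_n$ and $D=j\sigma d_n$, with $\sigma$ taken before the round. At its decision word the two actions have the following values.

| Decision word | Action 0 | Action 1 |
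|---|---|---|
| unmarked | $w+D$ | $(1-\theta)(w-D)-\theta h/4$ |
| marked, $z=1$ | $(1-\theta/2)(w+D)$ | $(1-\theta)(w-D)-3\theta h/4$ |
| marked, $z=-1$ | $(1-\theta/2)(w-D)$ | $(1-\theta)(w+D)+\theta h/4$ |

Indeed, at a marked word the next edge is active with probability $\theta/2$. Given $\omega\ne0$, the mode $A_\omega$ is then worth on average $-zh/2$.

Now $2|D|\le\theta h/8$. In the first two rows action 0 is better by at least $\theta h/4-2|D|>0$. In the third row action 1 is better by at least $\theta h/4-\theta w/2-2|D|>0$. Averaging the rows with the weights $1-p,\ p/2,\ p/2$, we obtain

$$w_{n+1}=\mu w_n+p\theta h/8,\qquad d_{n+1}=\mu d_n,\qquad\mu=1-3p\theta/4.$$

The first recursion has the fixed point $h/6$, which completes the induction.

Finally, $a'=\mu^{RL}\gamma h$. Here $\mu^{RL}\ge1-3R\theta=1/2$ and $\gamma h=a/(384\ell)$. ∎

**7.** Divide the rounds into $R$ **blocks** of $L$ rounds each. Fix a word at which a block begins, and consider the tree of its continuations through this block. A **path** leads from the root of this tree to a leaf. Let $\tau=\pm1$ be an input sign. We allow two kinds of request.

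a) An **inspection** of a path reveals which of its edges are active. It also reveals $z_v$ for each word $v$ from which one of these active edges issues. Such a word becomes **exposed**.

b) A **sign request** may be made for a path that has been inspected and has no active edge. The answer is $\tau\prod z_v$, the product being taken over the decision words of the path.

Put $Q=L/64$.

**Lemma 5.** *These requests have an exact responder that never reads $\tau$ before the first sign request and has the following property. For every questioner making at most $Q$ inspections,*

$$\mathbf P\{\tau\text{ is read}\}\le\tfrac23\,\mathbf M\nu,$$

*where $\nu$ is the number of distinct sign requests.*

**Proof.** The responder draws all marks, signs and coins, and answers inspections truthfully. Let the first sign request concern the path $\pi$. If $\pi$ contains no marked unexposed word, the responder reads $\tau$ and answers truthfully from then on.

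Otherwise let $v^*$ be the first such word. The responder answers with a new fair sign $\zeta$ and redefines

$$z_{v^*}=\zeta\,\tau\prod_{v\in\pi,\ v\ne v^*}z_v.\tag{4}$$

It postpones the evaluation of (4), and so the reading of $\tau$, until $v^*$ is exposed or a second distinct sign request arrives.

Condition on all marks and coins, on the questioner's randomness, and on the answers preceding the first sign request. Then $v^*$ is determined, and the signs of the marked unexposed words are independent and fair. Hence the substitution (4) preserves their joint law, and the responder is exact.

To estimate the probability of reading, consider an auxiliary experiment. In it the first sign request is always answered by $\zeta$, nothing is redefined, and the run ends at the second sign request. It agrees with the actual experiment until $\tau$ is read.

In the auxiliary experiment only inspections carry information about the marks. Given the history, the marks of the unexposed words are therefore independent. If $d$ edges of nonzero class issuing from such a word have been inspected, the word is marked with probability

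$$\frac{p2^{-d}}{p2^{-d}+1-p}.$$

This is always at most $p$, and it is at least $p/2$ for $d\le1$.

Any other path contains at most one edge that issues from a word of $\pi$ without lying on $\pi$. So, at the time of the first sign request, at least $L-Q$ decision words of $\pi$ have no inspected outgoing edge other than the one on $\pi$. These words are unexposed and have $d\le1$. The conditional probability that none of them is marked is at most

$$(1-2/L)^{L-Q}\le e^{-63/32}<1/6.$$

For the same reason, each later inspection exposes a new word of $\pi$ with conditional probability at most $p$. All later inspections together do so with probability at most $Qp=1/16$. Since $1/6+1/16<1/3$,

$$\mathbf P\{\tau\text{ is read}\}\le\tfrac13\mathbf P\{\nu\ge1\}+\mathbf P\{\nu\ge2\}\le\tfrac23\big(\mathbf P\{\nu\ge1\}+\mathbf P\{\nu\ge2\}\big)\le\tfrac23\mathbf M\nu.\qquad∎$$

**Lemma 6.** *The stage of § 6 is $(65/L)$-concealing.*

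**Proof.** Attach an independent responder from Lemma 5 to every word at which a block begins. The input of the first is $b$. Each of the others obtains its input, when it needs it, by a sign request for the path leading to it in the preceding block.

To answer a query, inspect the $R$ pieces of the queried word. If there is an active edge, the first one determines $(\sigma,\alpha)$. Otherwise $\alpha=0$, and we obtain $\sigma$ by a sign request in the last block. Then draw the final sign with its prescribed mean.

A responder reads its input only after it has itself received a sign request. Thus every sign request concerns a piece of a fully inspected word without active edges, and is admissible.

As in Lemma 2, replace the responders by truthful answers, beginning with the first block. This proves exactness.

Let $\nu_r$ be the total number of distinct sign requests to the responders of the $r$-th block, and let $\nu_0$ be the indicator that $b$ is read. Then $\nu_{r-1}$ is the number of responders of the $r$-th block that read their inputs, and $\nu_R\le q$.

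Suppose first that $q\le Q$ always, so that no responder receives more than $Q$ inspections. Make the blocks before the $r$-th truthful, which preserves the law of $(\nu_{r-1},\nu_r)$, and condition on their hidden variables. Each responder of the $r$-th block now has a fixed input, and everything else acts as its questioner. Summing the estimates of Lemma 5 gives $\mathbf M\nu_{r-1}\le\frac23\mathbf M\nu_r$. Hence $\mathbf M\nu_0\le(2/3)^R\,\mathbf Mq$.

For a general questioner, apply this estimate to its first $Q$ queries. Since $(2/3)^R=(4/9)^\ell\le1/L$,

$$\mathbf P\{b\text{ is read}\}\le\mathbf P\{q>Q\}+(2/3)^R\,\mathbf Mq\le\frac{65}L\,\mathbf Mq.\qquad∎$$

**8. Proof of Theorem 1.** Put $G(\eta,B_j)=(1+j\eta)/2$ and $G(\eta,A_j)=0$. Then (3) holds at the terminal time with $C=a=1/2$. Prefix $k$ stages of § 6, one after another, and take $i_0=B_1$. The horizon is $T=k(2RL+1)=k(4\ell\,2^\ell+1)$.

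In each stage at most one payment, of size $a/8$, is made. The numbers $a$ decrease at least by half from one stage to the one before it. So the total cost is at most $1/8$, as required in § 1.

By Lemma 4, $V_0(1,i_0)-V_0(-1,i_0)\ge(768\ell)^{-k}$. By Lemmas 2 and 6, the concatenation is $(65/L)^k$-concealing. Put $\varepsilon=\frac14(768\ell)^{-k}$, and let $S$ be the least multiple of $24\ell$ that is at least $(48T/\varepsilon)^2$. Lemma 3 gives (2).

For a), take

$$\ell=\lfloor\log_2n-3\log_2\log_2n\rfloor,\qquad k=\left\lfloor\frac{\ln(n/4)}{\ln(768\ell)}\right\rfloor.$$

For large $n$ we have $T\le n/3$ and $\frac14(768\ell)^{-k}\ge1/n$. Also $2^\ell/65=n^{1-o(1)}$ and $k\sim\ln n/\ln\ln n$.

For b), take $k=r+1$ and $\ell=\lfloor(4\varepsilon)^{-1/k}/768\rfloor$. Since $T\le5k\ell\,2^\ell$, inequality (2) gives, for small $\varepsilon$,

$$\Phi(\varepsilon)\ge\frac{2^\ell}{4\cdot65^k(5k\ell)^r}.\qquad∎$$

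**9. Proof of Theorem 2.** The modes are now $B$, $A_1$ and $A_{-1}$. There are no costs, and $S$ is divisible by 4. Put $L=4^\ell$. A stage consists of an opening step, $L$ rounds of two steps, and a closing step.

The opening step draws a hidden number $\rho$, uniform on $\{1,\dots,L\}$. The first step of a round leads to a decision word $v$ with a hidden fair sign $z_v$. The letter of the second step has a class $\omega=\pm1$, each class occupying half of the alphabet. Action 1, taken at a decision word in mode $B$, changes the mode to $A_\omega$. No other change occurs before the closing step.

At the end of round $\rho$ a hidden sign $\alpha$ is created. It equals $z_v\omega$ if $b=1$, and it is a new fair sign if $b=-1$. The hidden state retains $b$, $\rho$ and $\alpha$ until the closing step.

The closing letter determines two independent fair signs $\kappa$ and $j'$. The mode $B$ is treated as $A_{j'}$. The mode $A_j$ becomes $B$ if $j=\kappa$, and $A_1$ otherwise. The final sign is $\kappa\alpha$.

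*The ideal value.* Suppose that after the stage the ideal value is $C+a\mathbf 1\{b'=1\}$ in mode $B$ and $C$ in mode $A_1$. Once $\alpha$ has been created, $A_j$ is worth $C+\frac a2\mathbf 1\{\alpha=j\}$. Before that it is worth $C+a/4$.

Staying in $B$ to the end, or leaving it in a round other than $\rho$, also yields $C+a/4$. Leaving in round $\rho$ yields $C+a/2$ if $b=z_v=1$, and at most $C+a/4$ otherwise. So at the beginning of the stage the value has the assumed form, with $C'=C+a/4$ and $a'=a/8$. We start this recursion from $G(\eta,B)=\mathbf 1\{\eta=1\}$ and $G(\eta,A_j)=0$.

*Concealment.* The responder draws a number $\rho_x$ for each first letter $x$. Call a decision word **critical** if it begins with $x$ and belongs to round $\rho_x$. The responder gives each newly visited successor of a critical word a new fair sign $\alpha$. This is the correct law for both values of $b$, until two queries leave the same critical word by different letters. At that moment the responder reads $b$, and it continues according to the conditional law.

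Fix $x$ and all random choices except $\rho_x$, assigning in advance one fair sign to each position in the sequence of queries. For a query beginning with $x$, take the length of its longest common prefix with an earlier query, and compare it with the length of the critical words. As long as $b$ has not been read, there are three cases:

- if it is smaller, the new fair sign is used;
- if it is larger, $\alpha$ is copied from that earlier query;
- if the lengths are equal, $b$ is read.

The run depends on $\rho_x$ only through these comparisons. Thus the first $\ell$ queries beginning with $x$ form a binary search tree with fewer than $2^\ell$ vertices, and each vertex detects at most one value of $\rho_x$. The run up to the first such query does not depend on $\rho_x$.

If $q_x$ is the number of queries beginning with $x$, the probability that $b$ is read at one of them is therefore at most

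$$2^\ell4^{-\ell}\,\mathbf P\{q_x\ge1\}+\mathbf P\{q_x>\ell\}\le\frac2\ell\,\mathbf Mq_x.$$

Summing over $x$, we see that the stage is $(2/\ell)$-concealing.

Concatenate $k$ stages, take $i_0=B$ and $S$ sufficiently large, and apply Lemmas 2 and 3. This gives the first assertion. The second follows on taking $k=\lfloor\log_8(n/4)\rfloor$ and $\ell=\lfloor\frac14\log_2n\rfloor$. ∎

**10.** In the classical switching problem the mode is chosen directly, after the current state has been observed. One pays $d(z,z')$ for a change from the mode $z$ to the mode $z'$, and a running cost depending on the state and the chosen mode. When $d$ satisfies the strict triangle inequality, the value in each mode solves a stopping problem with a cost of observations, of the kind considered in $^{(1)}$. Its gain is the best value obtainable by switching to another mode.

**Theorem 3.** *There is a fixed symmetric $44\times44$ matrix $d$, with zero diagonal and all other entries equal to 4 or 6, having the following property. Among switching problems with this matrix, a known chain, known running costs in $[0,10]$ per step, and horizon at most $n$, there are problems for which accuracy $1/n$ requires at least $n^{(1-o(1))\ln n/\ln\ln n}$ evaluations of a terminal gain with values in $\{0,1\}$.*

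**Proof.** Take a four-mode system of horizon $T$. The new modes are the 4 symbols $i$, the 8 pairs $(i,u)$, and the 32 triples $(i,u,j)$, where $i,j$ are old modes. Call $(i,u)$ adjacent to $i$, and call $(i,u,j)$ adjacent to $(i,u)$ and to $j$. Put $d=4$ for adjacent modes and $d=6$ for other distinct modes.

Replace each step $x\to x'$ by three steps, at which the following modes are **open**:

- at the first, all pairs;
- at the second, where $x'$ is revealed, the triples $(i,u,F(x',i,u))$;
- at the third, and at time 0, the symbols $i$.

An open triple has running cost $c(x',i,u)$. The other open modes have running cost 0, and all remaining modes, called closed, have running cost 10. The terminal gain is $g$ in open modes and 0 in closed ones. Moving always to an adjacent open mode reproduces the original problem, with an additional cost of 4 per step.

Let $W$ be the optimal future net gain, after the current running cost has been paid, plus four times the number of remaining steps. We claim that in open modes $W$ equals the corresponding value of the original problem, and that $W\le5$ in closed modes. This holds at the terminal time. Assume it at the next time.

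From an open mode, a move to an adjacent open mode is always available and contributes at least $-1$. A move to any other open mode contributes at most $1-2=-1$. Choosing a closed mode contributes at most $5+4-10=-1$. Hence some move to an adjacent open mode is optimal. From a closed mode no choice contributes more than $1+4=5$. The claim follows by induction.

The switching problem therefore has horizon $3T$ and value $s(\varnothing,i_0)-12T$. It remains to use the system from the proof of Theorem 1, a), for which $3T\le n$. ∎

**11.** For optimal stopping of an arbitrary process, Chen and Goldberg $^{(2)}$ gave a simulation algorithm whose cost is independent of the phase space and polynomial in $T$ for each fixed $\varepsilon$. Cetin, Chen and Goldberg $^{(3)}$ obtained related results for online packing, with a cost per decision exponential in a power of $1/\varepsilon$. Multilevel methods for stopping and for Bellman equations are studied in $^{(4,5)}$. For control with an uncontrolled input process see $^{(6)}$, and for numerical methods in optimal switching see $^{(7,8)}$.

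The closest earlier lower bound is that of Kearns, Mansour and Ng $^{(9)}$. It is exponential in the horizon, but there the actions select among exponentially many states. Here the controlled part of the state takes three or four values. We know of no published superpolynomial lower bound with a bounded number of modes.

Three devices used above come from other work. Lemma 1 is the usual estimate for a sampled tree, as in $^{(9)}$. Representing a noisy edge by an occasional fresh fair sign is familiar from broadcasting on trees $^{(10)}$. Answering queries to an inner problem while postponing the reading of its value is a method of composition theorems in query complexity; see $^{(11)}$.

Our bounds concern gains given by a black box, with no regularity assumed. They do not exclude fast methods for smooth problems, and they say nothing about two modes. We have not proved that the exponents in Theorems 1 and 2 are the best possible.

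## CITED LITERATURE

$^1$ E. B. Dynkin, Optimal choice of the stopping time of a Markov process, *Dokl. Akad. Nauk SSSR*, **150**, 238 (1963).

$^2$ Y. Chen, D. A. Goldberg, Beating the curse of dimensionality in options pricing and optimal stopping (later title: Polynomial time algorithm for optimal stopping with fixed accuracy), arXiv:1807.02227.

$^3$ S. Cetin, Y. Chen, D. A. Goldberg, Online stochastic packing and combinatorial allocation with general correlations, arXiv:2508.13458.

$^4$ Z. Zhou, G. Wang, J. H. Blanchet, P. W. Glynn, Unbiased optimal stopping via the MUSE, arXiv:2106.02263.

$^5$ C. Beck, A. Jentzen, K. Kleinberg, T. Kruse, Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems, arXiv:2303.03390.

$^6$ S. R. Sinclair et al., Hindsight learning for MDPs with exogenous inputs, arXiv:2207.06272.

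$^7$ R. Carmona, M. Ludkovski, Pricing asset scheduling flexibility using optimal switching, *Appl. Math. Finance*, **15**, 405 (2008).

$^8$ J. Ye, H. Y. Wong, Duality and DeepMartingale for high-dimensional optimal switching, arXiv:2604.08080.

$^9$ M. Kearns, Y. Mansour, A. Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, *Machine Learning*, **49**, 193 (2002).

$^{10}$ W. Evans, C. Kenyon, Y. Peres, L. J. Schulman, Broadcasting on trees and the Ising model, *Ann. Appl. Probab.*, **10**, 410 (2000).

$^{11}$ D. Gavinsky, T. Lee, M. Santha, S. Sanyal, A composition theorem for randomized query complexity via max-conflict complexity, *Proc. ICALP* (2019).
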